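# Equivalence and Identifiability of Stochastic Macro Grammars Are Undecidable over One Letter

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that two basic questions about stochastic macro grammars are undecidable, even for expansive grammars over a one-letter alphabet that terminate with probability one. The first is whether the distribution of words determines the rule probabilities. It is undecidable for grammars with two non-terminals and five rules, when the arity is unbounded. Even for identifiable grammars of this form, no computable function bounds the length of the training words needed before the inside-outside algorithm changes the probabilities of the start rules. The second question is whether two grammars define the same distribution. It is undecidable at arity three, with one side fixed to an explicit grammar of eight rules. For stochastic context-free grammars over one letter, equivalence is known to be decidable. Our proofs simulate a counter machine by cancellation among derivations.

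**Keywords:** macro grammars, stochastic grammars, inside-outside algorithm, identifiability, undecidability

## 1. Introduction

Kambe et al. (2021) extended the inside-outside algorithm (Baker, 1979) from context-free grammars (CFGs) to macro grammars (MGs; Fischer, 1968). Their algorithm applies to *expansive* grammars, in which every word has finitely many derivations. They also used it for learning: they estimated probabilities for a set of candidate rules and discarded the improbable ones. Words of length at most nine sufficed to recover five languages.

One would like to turn this success into a guarantee. Given the candidate rules, can we tell whether the data determine their probabilities? How long must the training words be? Can we check that a learned grammar has the intended distribution? Expansive grammars look promising here, since the probability of each word is a computable polynomial in the rule probabilities.

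In this paper, we show that none of these questions has an effective answer. All our grammars are expansive, have one terminal symbol, have at most one non-terminal in each right-hand side, and terminate with probability one.

Our first result concerns grammars of the form

$$S\to F\,\tilde u_+\mid F\,\tilde u_-\qquad\qquad F\,\tilde x\to F\,\tilde t_0\mid F\,\tilde t_1\mid t .$$

Four of the five "ideal grammars" of Kambe et al. have this form, with $F$ of arity one. From a two-counter machine with $m$ instructions we construct such a grammar of arity $O(m)$, with the following properties (Theorem 10 and Corollary 11).

- If the machine does not halt, the two start rules induce the same distribution, whatever the probabilities of the rules for $F$.
- If it halts after $T$ steps, the distribution determines all five probabilities, and the two start rules generate incomparable languages. Yet on training words of length at most $2^T$, the inside-outside algorithm never changes the probabilities of the start rules, from any initial point. Any method needs $8^T/3$ samples to tell the two rules apart with confidence $2/3$.

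Identifiability is therefore undecidable, and the data needed to select the right rule can grow as fast as a busy beaver function. Our second result bounds the arity instead of the number of rules. We give a stochastic MG of arity three, with eight rules, such that it is undecidable whether a given grammar of arity three has the same distribution (Theorem 14).

The difficulty is that a grammar cannot inspect its arguments, so it cannot reject an incorrect simulation of a machine. We let it produce incorrect simulations too, each in many variants with a positive or negative sign. If a simulation contains an error, its variants pair off with opposite signs and leave no trace in the distribution. The pairing also preserves how often each rule for $F$ is used. This is why the first result holds for all probabilities at once, and hence throughout a run of the inside-outside algorithm.

**Related Work.** The closest result that we know is due to Kobayashi et al. (2020): almost sure termination is undecidable for probabilistic recursion schemes of order two, the order that corresponds to MGs. This can be read as an undecidable equivalence test against a program that always terminates. What is undecidable there is the value of a single probability, which sums infinitely many derivations. That argument does not apply to expansive grammars.

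Equivalence is decidable for probabilistic finite automata (Tzeng, 1992), even when they accumulate additive rewards (Kiefer et al., 2013). It is also decidable for stochastic CFGs over one letter (Salomaa and Soittola, 1978; Forejt et al., 2014); see Balaji et al. (2023) for the complexity of the underlying problem on algebraic series. To our knowledge, it is open for CFGs over larger alphabets. Identifiability has been studied for parsing models by Hsu et al. (2012), and as a decision problem for hidden Markov models by Zubia and Jansen (2026).

Our cancellation lemma is a combinatorial form of classical $q$-binomial inversion (Remark 8). Polynomials with prescribed roots were used to test counters by Benedikt et al. (2017) and by Boiret et al. (2018). The latter obtained undecidability for automata that substitute polynomials into one another, whereas our grammars only concatenate words. We also use the prime encoding of Minsky (1967), the device of Turakainen (1969) for making matrices positive, and the idea of von Neumann (1951) for neutralizing a biased coin.

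**Structure of the Paper.** Section 2 fixes the definitions. Section 3 develops the cancellation argument. Section 4 applies it to identifiability and the inside-outside algorithm, and Section 5 applies it to equivalence. Section 6 lists what remains open.

## 2. Stochastic Macro Grammars

We follow the notation of Kambe et al. (2021), with the terminal alphabet $\{\mathtt a\}$. We write $|w|_c$ for the number of occurrences of a letter $c$ in a word $w$.

**Definition 1 (Macro grammars)** An MG has finitely many non-terminals, each with an arity, and a start symbol $S$ of arity $0$. It has finitely many rules $F\,x_1\cdots x_k\to t$, where $k$ is the arity of $F$ and $t$ is built from $x_1,\dots,x_k$ and $\mathtt a$ by concatenation and application of non-terminals. A rewriting step replaces the leftmost outermost application $F\,t_1\cdots t_k$ by $[t_1/x_1,\dots,t_k/x_k]t$. The *arity* of an MG is the largest arity of its non-terminals.

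Let $\|t\|$ be the pair consisting of the number of symbol occurrences in $t$ and the number of those that are not non-terminals of positive arity. An MG is *expansive* if $S$ occurs in no right-hand side and, in every rule with $F\ne S$, each $x_i$ occurs in $t$ and $\|F\,x_1\cdots x_k\|<\|t\|$ lexicographically.

We call an MG *tail-recursive* if each right-hand side has the form $t_0$, $G\,t_1\cdots t_k$, or $t_0\cdot(G\,t_1\cdots t_k)$, where the $t_i$ contain no non-terminals. All grammars constructed below are tail-recursive, so the choice of rewriting strategy is immaterial for them.

**Definition 2 (Stochastic macro grammars)** An *assignment* $\phi$ gives each rule a positive probability, with sum $1$ over the rules of each non-terminal. A stochastic MG (SMG) is an MG with an assignment. The probability of a derivation is the product of the probabilities of its steps, and $\mathit{Prob}_\phi(W)$ is the sum over all derivations of $W$ from $S$.

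An SMG is *proper* if $\sum_W\mathit{Prob}_\phi(W)=1$. Two SMGs are *equivalent* if they give each word the same probability. An MG is *identifiable* if the map $\phi\mapsto\mathit{Prob}_\phi$ is injective.

Let $W_1,\dots,W_Q$ be training words in the language of the grammar. For each rule $\rho$, the inside-outside algorithm computes

$$c(\rho)=\sum_{j=1}^Q\mathbb E[\text{number of uses of }\rho\mid\text{the derived word is }W_j].$$

It then replaces $\phi(\rho)$ by $c(\rho)$ divided by the sum of $c$ over the rules of the same non-terminal, and repeats.

**Example 1** A *five-rule grammar* of arity $r$ is an expansive MG with the rules

$$S\to F\,\tilde u_+\mid F\,\tilde u_-\qquad\qquad F\,x_1\cdots x_r\to F\,\tilde t_0\mid F\,\tilde t_1\mid t,$$

where the term $t$ and the $r$-tuples $\tilde u_+,\tilde u_-,\tilde t_0,\tilde t_1$ contain no non-terminals. We denote the five probabilities by $\theta,1-\theta,p_0,p_1,p_2$, in this order.

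A derivation is given by a sign $s\in\{+1,-1\}$, which selects the start rule, and a word $\pi\in\{0,1\}^*$, which lists the recursive rules used. Let $\ell_s(\pi)$ be the length of the resulting word, and put

$$L_s=\{\mathtt a^{\ell_s(\pi)}\mid\pi\in\{0,1\}^*\},\qquad P_s(\mathtt a^n)=\sum_{\pi:\ \ell_s(\pi)=n}p_0^{|\pi|_0}\,p_1^{|\pi|_1}\,p_2 .$$

Then $\mathit{Prob}_\phi=\theta P_++(1-\theta)P_-$. The SMG is proper because $p_2>0$. □

For any one expansive grammar, finitely many word probabilities carry all the information in the distribution.

**Lemma 3** *For every expansive MG $\mathcal G$ there is a number $N$ such that, if two assignments give the same probabilities to all words of length at most $N$, they give the same probabilities to all words.*

**Proof** Each word $W$ has finitely many derivations (Kambe et al., 2021, Lemma 5). Thus $\mathit{Prob}_\phi(W)-\mathit{Prob}_{\phi'}(W)$ is a polynomial in the values of $\phi$ and $\phi'$. By Hilbert's basis theorem, finitely many of these polynomials generate the same ideal as all of them. □

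We write $N(\mathcal G)$ for the least such number. We will see that it has no computable upper bound.

## 3. Testing Equalities by Cancellation

A *two-counter machine* $M$ has labels $0,1,\dots,m$ and counters $c_1,c_2$. It starts at label $1$ with both counters zero, and it halts on reaching label $0$. Each label $q\ge1$ carries one of the instructions

- "increment $c_i$ and go to $q'$";
- "if $c_i=0$ go to $q'$, and otherwise decrement $c_i$ and go to $q''$".

The halting problem for these machines is $\Sigma^0_1$-complete (Minsky, 1967). We first express it by a regular condition together with a chain of equalities.

**Definition 4 (Traces)** A *trace* is a word $w=B_0\#B_1\#\cdots\#B_J$ with $J\ge1$, where every $B_j$ is in $\{\mathtt I,\mathtt D\}^*$, $B_0\in\mathtt I^*$ and $B_J\in\mathtt D^*$. It is *balanced* if $|B_{j-1}|_{\mathtt I}=|B_j|_{\mathtt D}$ for all $1\le j\le J$.

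**Lemma 5** *From $M$ one can construct a deterministic finite automaton with $O(m)$ states that accepts a set $R_M$ of traces with the following property. If $M$ does not halt, $R_M$ contains no balanced trace. If $M$ halts after $T$ steps, $R_M$ contains exactly one balanced trace $w^*$, and $|w^*|\ge T$.*

**Proof** Encode the counters by $2^{c_1}3^{c_2}$. Consider a label $q\ge1$, and let $b$ be $2$ or $3$ according as its instruction concerns $c_1$ or $c_2$. Define a relation $\xrightarrow{B}$ between labels as follows.

- For an increment, $q\xrightarrow{B}q'$ for each $B\in(\mathtt D\,\mathtt I^b)^+$.
- For a test, $q\xrightarrow{B}q'$ for each $B=(\mathtt{DI})^n$ with $b\nmid n$, and $q\xrightarrow{B}q''$ for each $B\in(\mathtt D^b\,\mathtt I)^+$.

For every $n\ge1$, exactly one transition from $q$ has $|B|_{\mathtt D}=n$. If $n$ encodes the current counters, this transition leads to the next label, and $|B|_{\mathtt I}$ encodes the next counters.

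Let $R_M$ consist of the words $\mathtt I\#B_1\#\cdots\#B_{J-1}\#\mathtt D^n$, with $n\ge1$, such that $B_1,\dots,B_{J-1}$ label a path from $1$ to $0$. By induction along the path, such a word is balanced exactly when the path is the run of $M$ and $n$ encodes its final counters. In that case the word has $T+1$ occurrences of $\#$.

The block languages come from a fixed finite family of regular languages, and the two used at a test are disjoint. An automaton for $R_M$ therefore needs only the current label and a constant amount of further memory. □

A grammar can follow a finite automaton. To enforce the equalities, we attach a bit to each $\mathtt I$ and $\mathtt D$.

**Definition 6 (Markings)** Let $\Delta=\{\mathtt I_0,\mathtt I_1,\mathtt D_0,\mathtt D_1,\#\}$. A word $\hat w\in\Delta^*$ is a *marking* of the word $w$ obtained by erasing its subscripts. A letter with subscript $1$ is *marked*. The *sign* $\operatorname{sgn}(\hat w)$ is $+1$ if the number of marked letters is even, and $-1$ otherwise.

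Read $\hat w$ from left to right with three integer registers $(k,h,e)$, initially zero, updated by

$$\begin{aligned}
\mathtt I_\beta&:\ (k,h,e)\mapsto(k+\beta,\ h,\ e+k),\\
\mathtt D_\beta&:\ (k,h,e)\mapsto(k,\ h-1,\ e-\beta h),\\
\#&:\ (k,h,e)\mapsto(0,\ k,\ e).
\end{aligned}\tag{1}$$

The final value of $e$ is the *score* $e(\hat w)$.

For each of the five letters, the update is an affine map and involves no test.

**Example 2** The unbalanced trace $\mathtt I\#\mathtt{DD}$ has eight markings. The four positive ones have the scores $-1,0,0,1$, and so do the four negative ones. For the balanced trace $\mathtt I\#\mathtt D$, the positive markings have the scores $-1,0$, and the negative ones have the scores $0,0$. □

The next lemma says that this is the general pattern.

**Lemma 7 (cancellation)** *Let $w$ be a trace.*

*(i) If $w$ is not balanced, there is an involution on its markings that preserves the score and reverses the sign.*

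*(ii) If $w$ is balanced, exactly one of its markings has the minimum score.*

**Proof** Write $[n]=\{0,\dots,n-1\}$. For $1\le j\le J$, let $n_j=|B_{j-1}|_{\mathtt I}$ and $n'_j=|B_j|_{\mathtt D}$. Number the letters $\mathtt I$ of $B_{j-1}$ from the right and the letters $\mathtt D$ of $B_j$ from the left, in both cases starting from $0$. A marking then amounts to a free choice, for each $j$, of the sets $U_j\subseteq[n_j]$ and $V_j\subseteq[n'_j]$ of the numbers of the marked letters.

Each $\mathtt I$ adds to $e$ the number of marked letters $\mathtt I$ before it in its block. A marked $\mathtt I$ with number $i$ is thus counted $i$ times. When the letter $\mathtt D$ with number $i$ in $B_j$ is read, we have $h=|U_j|-i$. That letter adds $i-|U_j|$ if it is marked, and $0$ otherwise. Hence

$$e(\hat w)=\sum_{j=1}^J E(U_j,V_j),\qquad\text{where}\quad E(U,V)=\sum_{i\in U}i+\sum_{i\in V}i-|U|\,|V| .$$

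(i) Take the least $j$ with $n_j\ne n'_j$, and suppose that $n_j<n'_j$. Then $|U_j|\le n_j<n'_j$, so the number $|U_j|$ belongs to $[n'_j]$. Insert this number into $V_j$ if it is absent, and remove it otherwise. This changes $\sum_{i\in V_j}i$ and $|U_j||V_j|$ by the same amount, so the score is preserved. The sign is reversed. Since $U_j$ is untouched, the operation is an involution. If $n_j>n'_j$, exchange the roles of $U_j$ and $V_j$.

(ii) Let $U,V\subseteq[n]$ have sizes $u$ and $v$. Then

$$E(U,V)\ \ge\ \binom u2+\binom v2-uv\ =\ \frac{(u-v)^2-(u+v)}2\ \ge\ -n .$$

The value $-n$ requires $u=v=n$, and $U=V=[n]$ attains it. So the score is minimal exactly when every $\mathtt I$ and every $\mathtt D$ is marked. □

**Remark 8** For an indeterminate $q$ and a fixed $U$, the sum of $(-1)^{|V|}q^{E(U,V)}$ over $V\subseteq[n']$ is a power of $q$ times $\prod_{i<n'}(1-q^{i-|U|})$. This product vanishes when $|U|<n'$. Part (i) is thus the orthogonality relation behind $q$-binomial inversion, a consequence of the $q$-binomial theorem (see Gasper and Rahman, 2004). What matters here is that the exponent can be computed by the affine updates (1).

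## 4. Identifiability and the Inside-Outside Algorithm

We now build a five-rule grammar $\mathcal G_M$. Encode markings in binary by the homomorphism $\gamma$ that maps $\mathtt I_0,\mathtt I_1,\mathtt D_0,\mathtt D_1,\#$ to

$$0011,\quad 0101,\quad 0110,\quad 1001,\quad 1010,$$

respectively. Every code word has two zeros and two ones. All markings of a trace will therefore be equally probable, whatever $p_0$ and $p_1$ are.

Call $\pi\in\{0,1\}^*$ *valid* if $\pi=\gamma(\hat w)$ for a marking $\hat w$ of some $w\in R_M$. Let $\nu(w)$ be the value of $w$ in base $3$, with $\mathtt I,\mathtt D,\#$ as the digits $0,1,2$. Thus $0\le\nu(w)<3^{|w|}$. For $s\in\{+1,-1\}$, define

$$g_s(\pi)=\begin{cases}3\bigl(3^{|w|}e(\hat w)+\nu(w)\bigr)+s\cdot\operatorname{sgn}(\hat w)&\text{if }\pi=\gamma(\hat w)\text{ is valid},\\ 3\,|\pi|_1&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 9** *One can compute a dimension $d=O(m)$, two $d\times d$ matrices $A_0,A_1$, a row vector $\lambda$ and column vectors $v_+,v_-$, all with integer entries between $-3$ and $3$, such that*

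$$g_s(\pi_1\cdots\pi_n)=\lambda A_{\pi_n}\cdots A_{\pi_1}v_s\qquad\text{for all }s\text{ and }\pi_1\cdots\pi_n .$$

**Proof** A complete deterministic automaton with $O(m)$ states recognizes the valid words. It collects bits in groups of four, decodes each group, and passes the letter without its subscript to the automaton of Lemma 5. It enters a rejecting sink if a group is not a code word.

Let $\pi$ be the input read so far and $\hat w$ the part decoded so far, with registers $(k,h,e)$. Alongside the state, maintain the vector

$$\bigl(3^{|w|},\ 3^{|w|}k,\ 3^{|w|}h,\ 3^{|w|}e,\ \nu(w),\ s\cdot\operatorname{sgn}(\hat w),\ |\pi|_1,\ 1\bigr)\in\mathbb Z^8 .$$

By (1), each letter updates $(1,k,h,e)$ by a matrix with entries in $\{-1,0,1\}$. When a letter is decoded, the first four coordinates are updated by three times that matrix. The fifth is tripled and increased by a digit, and the sixth is multiplied by $\pm1$. The seventh increases whenever the bit $1$ is read.

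Thus each transition acts by a matrix that depends only on the state and the bit. The value $g_s(\pi)$ is a linear form in the vector, and this form depends only on the state. All coefficients lie between $-3$ and $3$.

Now take one block of eight coordinates for each state. Keep the vector in the block of the current state, and zeros in the other blocks. The transitions on the bit $i$ together form $A_i$, the output forms together form $\lambda$, and the initial vector is $v_s$. □

A grammar needs non-negative coefficients. Following Turakainen (1969), we make all row and column sums zero and then add a constant. Let $r=2d$ and

$$\bar A_i=\begin{pmatrix}A_i&-A_i\\-A_i&A_i\end{pmatrix},\qquad \bar v=\begin{pmatrix}v\\-v\end{pmatrix},\qquad\bar\lambda=(\lambda,\ -\lambda).$$

Let $A'_i$, $v'_s$ and $\lambda'$ be obtained from $\bar A_i$, $\bar v_s$ and $\bar\lambda$ by adding $9$ to every entry. Their entries lie between $6$ and $12$. Define $\mathcal G_M$ by

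$$(\tilde u_s)_j=\mathtt a^{v'_s[j]},\qquad(\tilde t_i)_j=x_1^{A'_i[j,1]}\cdots x_r^{A'_i[j,r]},\qquad t=x_1^{\lambda'[1]}\cdots x_r^{\lambda'[r]} .$$

Every right-hand side for $F$ contains each variable at least six times, and $6r>r+1$. Hence $\mathcal G_M$ is expansive. Its size is $O(m^2)$.

Let $\mathbf 1$ be the all-ones column vector. For every $v\in\mathbb Z^d$ and every integer $c$,

$$A'_i(\bar v+c\mathbf 1)=2\,\overline{A_iv}+9rc\,\mathbf 1,\qquad\lambda'(\bar v+c\mathbf 1)=2\lambda v+9rc .$$

The $i$-th recursive rule multiplies the vector of argument lengths by $A'_i$. Therefore, for $|\pi|=n$,

$$\ell_s(\pi)=9\,(9r)^{n+1}+2^{n+1}g_s(\pi).\tag{3}$$

Lemma 9 gives $|g_s(\pi)|\le3(3d)^{n+1}$, so $|2^{n+1}g_s(\pi)|\le(9r)^{n+1}$. Thus $\ell_s(\pi)$ lies between $8(9r)^{n+1}$ and $10(9r)^{n+1}$. These ranges are disjoint for different $n$, and consequently

$$\ell_s(\pi)=\ell_{s'}(\pi')\iff|\pi|=|\pi'|\ \text{ and }\ g_s(\pi)=g_{s'}(\pi').\tag{4}$$

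**Theorem 10 (undecidability of identifiability)** *The five-rule grammar $\mathcal G_M$ has the following properties.*

*(i) If $M$ does not halt, then $P_+=P_-$ for every assignment. In particular, $L_+=L_-$ and $\mathcal G_M$ is not identifiable.*

*(ii) If $M$ halts, then $\mathcal G_M$ is identifiable, and neither of $L_+$ and $L_-$ contains the other.*

*(iii) If $M$ halts after $T$ steps, then for every assignment, $P_+$ and $P_-$ agree on all words of length at most $2^T$, and their total variation distance is at most $8^{-T}$.*

*Hence it is undecidable whether a given five-rule grammar is identifiable.*

**Proof** Call $\pi$ *exceptional* if it encodes a marking of a balanced trace in $R_M$. We define an involution $\iota$ on the words that are not exceptional. If $\pi$ is not valid, let $\iota(\pi)=\pi$. If $\pi$ encodes a marking of an unbalanced trace in $R_M$, let $\iota(\pi)$ encode the partner of that marking under Lemma 7(i).

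In both cases, $\pi$ and $\iota(\pi)$ have the same numbers of zeros and of ones. By (2), $g_-(\iota(\pi))=g_+(\pi)$, and so $\ell_-(\iota(\pi))=\ell_+(\pi)$. The words that are not exceptional thus contribute equally to $P_+(W)$ and $P_-(W)$, for every $W$, as polynomials in $p_0,p_1,p_2$.

(i) By Lemma 5, no word is exceptional. So $P_+=P_-$, and $\mathit{Prob}_\phi$ does not depend on $\theta$.

(ii) Let $w^*$ be the balanced trace in $R_M$, let $\hat w^*$ be its marking of minimum score, and put $\pi^*=\gamma(\hat w^*)$. We claim that, for each $s$, the word $W^*_s=\mathtt a^{\ell_s(\pi^*)}$ has only the derivation $(s,\pi^*)$.

Suppose that $\ell_{s'}(\pi)=\ell_s(\pi^*)$. By (4), $|\pi|=|\pi^*|$ and $g_{s'}(\pi)=g_s(\pi^*)$. The latter number is not divisible by $3$. So $\pi$ is valid, say $\pi=\gamma(\hat w)$, and $|w|=|w^*|$. Reducing (2) modulo $3$ gives $s'\operatorname{sgn}(\hat w)=s\operatorname{sgn}(\hat w^*)$, and hence

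$$3^{|w|}e(\hat w)+\nu(w)=3^{|w|}e(\hat w^*)+\nu(w^*).$$

Reducing modulo $3^{|w|}$ gives $w=w^*$, and then $e(\hat w)=e(\hat w^*)$. By Lemma 7(ii), $\hat w=\hat w^*$, and so $s'=s$. This proves the claim. In particular, $W^*_s\in L_s\setminus L_{-s}$.

The empty word and the words $0$ and $1$ are not valid, and $g_s(0)\ne g_s(1)$. From (3), (4) and the claim we obtain

$$\mathit{Prob}_\phi(\mathtt a^{81r})=p_2,\qquad\mathit{Prob}_\phi(\mathtt a^{729r^2})=p_0p_2,\qquad\mathit{Prob}_\phi(W^*_+)=\theta\,(p_0p_1)^{2|w^*|}p_2 .$$

These values determine $p_2$, then $p_0$ and $p_1$, and then $\theta$.

(iii) An exceptional word $\pi$ has length $4|w^*|\ge4T$. So $\ell_s(\pi)\ge8(9r)^{4T+1}>2^T$, which gives the first assertion. There are at most $2^{|w^*|}$ exceptional words. Since $p_0p_1\le1/4$, their total probability is at most

$$2^{|w^*|}(p_0p_1)^{2|w^*|}\le8^{-|w^*|}\le8^{-T}.$$

The rest of the mass is distributed identically in $P_+$ and $P_-$. □

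We can now state the consequences for learning.

**Corollary 11 (limits of inside-outside estimation)** *Suppose that $M$ halts after $T$ steps, so that $\mathcal G_M$ is identifiable.*

*(i) Run the inside-outside algorithm on $\mathcal G_M$, from any initial assignment, with training words from its language of length at most $2^T$. Then no iteration changes $\theta$.*

*(ii) Fix any positive $p_0,p_1,p_2$ with sum $1$. A procedure that receives $Q$ independent samples from $P_s$, and returns $s$ with probability at least $2/3$ for both values of $s$, must have $Q\ge8^T/3$.*

*(iii) $N(\mathcal G_M)>2^T$.*

*No computable function of the size of $\mathcal G_M$ bounds the word length needed to change $\theta$, the number of samples needed in (ii), or $N(\mathcal G_M)$.*

**Proof** (i) We have $P_+(W_j)=P_-(W_j)$ for each training word $W_j$. This is a polynomial identity, so it remains true if an iteration sets $p_0$ or $p_1$ to zero. The training words keep positive probability, because every rule in one of their derivations of positive probability receives a positive count. At each iteration, therefore,

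$$c(S\to F\,\tilde u_+)=\sum_{j=1}^Q\frac{\theta P_+(W_j)}{\theta P_+(W_j)+(1-\theta)P_-(W_j)}=Q\theta .$$

The counts of the two start rules sum to $Q$, so the new probability is again $\theta$.

(ii) The two distributions of the whole sample have total variation distance at most $Q\cdot8^{-T}$. The procedure requires a distance of at least $1/3$.

(iii) Two assignments that differ only in $\theta$ agree on all words of length at most $2^T$, and they disagree on $W^*_+$.

A computable bound on any of the three quantities would give a computable bound on $T$, and would thus decide the halting problem. □

Suppose, for instance, that the target language is $L_+$. Give the learner the four correct rules, one spurious start rule, and every word of $L_+$ of length at most $2^T$. Whether the spurious rule is then discarded depends only on its initial probability, although keeping it makes the language strictly larger.

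The arity in Theorem 10 grows with $M$. With five rules, this is unavoidable.

**Proposition 12** *For each fixed $r$, it is decidable whether a five-rule grammar of arity $r$ satisfies $P_+=P_-$ for every assignment.*

**Proof** The lengths $\ell_s(\pi)$ depend only on how often $\mathtt a$ and each variable occur in each term of the grammar. For fixed $r$ these counts form a fixed finite list, and each $\ell_s(\pi)$ is an integer polynomial in them.

By expansiveness, $P_s(W)/p_2$ is a polynomial in $p_0,p_1$. Comparing coefficients, we find that $P_+=P_-$ for every assignment exactly when, for all $i,j\ge0$,

$$\prod_{|\pi|_0=i,\ |\pi|_1=j}\bigl(X-\ell_+(\pi)\bigr)=\prod_{|\pi|_0=i,\ |\pi|_1=j}\bigl(X-\ell_-(\pi)\bigr).$$

The coefficients of the powers of $X$ give polynomial equations in the counts. By Hilbert's basis theorem, they are equivalent to a finite subset that depends only on $r$. The decision procedure for arity $r$ evaluates that subset. □

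By Theorem 10, the finite subset cannot be computed from $r$.

## 5. Equivalence at Arity Three

If the number of non-terminals may grow, three arguments suffice for the equivalence problem. Let $\mathcal H$ be the following SMG, in which each rule for $F$ has probability $1/7$. The recursive rules are named by the letters of $\Delta$.

$$\begin{array}{rcll}
S&\to&F\ \mathtt a\ \mathtt a\ \mathtt a\\
F\,x\,y\,z&\to&x^6z^3\cdot\bigl(F\ (x\mathtt a)\ (y\mathtt a)\ (z\mathtt a)\bigr)&\quad(\mathtt I_0)\\
&\mid&x^6z^3\cdot\bigl(F\ (x\mathtt a^2)\ (y\mathtt a)\ z\bigr)&\quad(\mathtt I_1)\\
&\mid&x^2y^2z^2\cdot\bigl(F\ x\ y\ (z\mathtt a^3)\bigr)&\quad(\mathtt D_0)\\
&\mid&x^3z^3\cdot\bigl(F\ x\ y\ (z\mathtt a^3)\bigr)&\quad(\mathtt D_1)\\
&\mid&F\ (x^3yz^2)\ (x^3yz^2)\ (y^4z^2)&\quad(\#)\\
&\mid&xyz\mathtt a\ \mid\ xyz\mathtt a^2
\end{array}$$

The arguments store $k$ and $h$ as displacements from a common value $N$. The prefix already generated stores $e$.

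**Lemma 13** *Let $\hat w\in\Delta^*$ be a marking of $w$, with final registers $(k,h,e)$. The start rule, followed by the rules named by $\hat w$, produces*

$$\mathtt a^{C+3e}\cdot\bigl(F\ \mathtt a^{N+k+h}\ \mathtt a^{N+h}\ \mathtt a^{N-k-2h}\bigr),$$

*where the integers $C=C(w)$ and $N=N(w)$ do not depend on the marks. A prefix $\mathtt a^0$ is understood to be absent.*

**Proof** For the empty word, take $C=0$ and $N=1$. For the induction step, let $x=N+k+h$, $y=N+h$ and $z=N-k-2h$ now denote the argument lengths. The five rules act as follows.

| Rule | New argument lengths | Length added to the prefix | New $N$ | New $C$ |
|---|---|---|---|---|
| $\mathtt I_\beta$ | $(x+1+\beta,\ y+1,\ z+1-\beta)$ | $6x+3z=9N+3k$ | $N+1$ | $C+9N$ |
| $\mathtt D_0$ | $(x,\ y,\ z+3)$ | $2x+2y+2z=6N$ | $N+1$ | $C+6N$ |
| $\mathtt D_1$ | $(x,\ y,\ z+3)$ | $3x+3z=6N-3h$ | $N+1$ | $C+6N$ |
| $\#$ | $(6N+k,\ 6N+k,\ 6N-2k)$ | $0$ | $6N$ | $C$ |

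The last row uses $3x+y+2z=6N+k$ and $4y+2z=6N-2k$. In each row, the new lengths have the claimed form for the registers given by (1). The updates of $N$ and $C$ do not involve the marks. □

**Theorem 14 (undecidability of equivalence)** *The problem of whether a given expansive SMG over $\{\mathtt a\}$ with rational probabilities is equivalent to $\mathcal H$ is $\Pi^0_1$-complete. It remains undecidable for inputs that are proper, tail-recursive and of arity three.*

**Proof** Word probabilities of expansive SMGs can be computed exactly (Kambe et al., 2021), so the problem is in $\Pi^0_1$.

Given $M$, use Lemma 5 to build a complete deterministic automaton over $\Delta$ whose state after reading $\hat w$ records $\operatorname{sgn}(\hat w)$ and whether $w\in R_M$. Define an SMG $\mathcal H_M$ with a copy $F_q$ of $F$ for each state $q$. The start rule calls the copy for the initial state. Each $F_q$ has the five recursive rules of $\mathcal H$, with probability $1/7$ each, and each rule calls the copy for the corresponding successor state. The terminating rules of $F_q$ are as follows.

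- If $q$ records $w\notin R_M$, keep both terminating rules, with probability $1/7$ each.
- If $q$ records $w\in R_M$ and the sign $+1$, keep only $xyz\mathtt a$, with probability $2/7$.
- If $q$ records $w\in R_M$ and the sign $-1$, keep only $xyz\mathtt a^2$, with probability $2/7$.

Both $\mathcal H$ and $\mathcal H_M$ are tail-recursive. They are proper, since each step after the first terminates with probability $2/7$. They are expansive, since each rule for $F$ or $F_q$ uses all three variables and $\|F\,x\,y\,z\|=(4,3)<(4,4)=\|xyz\mathtt a\|$.

Put $\Lambda(\hat w)=C(w)+3N(w)+3e(\hat w)$. By Lemma 13, terminating after $\hat w$ yields a word of length $\Lambda(\hat w)+1$ or $\Lambda(\hat w)+2$. Writing $\delta$ for the Kronecker delta, we obtain

$$\mathit{Prob}_{\mathcal H_M}(\mathtt a^n)-\mathit{Prob}_{\mathcal H}(\mathtt a^n)=\sum_{w\in R_M}7^{-|w|-1}\sum_{\hat w}\operatorname{sgn}(\hat w)\bigl(\delta_{n,\Lambda(\hat w)+1}-\delta_{n,\Lambda(\hat w)+2}\bigr),$$

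where $\hat w$ ranges over the markings of $w$. By Lemma 7(i), the inner sum vanishes when $w$ is not balanced. If $M$ does not halt, the two SMGs are therefore equivalent.

If $M$ halts, only the term for $w^*$ remains. Let $\hat w^*$ be its marking of minimum score, and take $n=\Lambda(\hat w^*)+1$. By Lemma 7(ii), every other marking $\hat w$ of $w^*$ has $\Lambda(\hat w)\ge\Lambda(\hat w^*)+3$. The difference at $\mathtt a^n$ is thus $\pm7^{-|w^*|-1}\ne0$. Hence $\mathcal H_M$ is equivalent to $\mathcal H$ exactly when $M$ does not halt. □

**Remark 15** Copying is essential in Theorem 14. Suppose that every variable occurs exactly once in each right-hand side. Then no symbol introduced by a rule is ever duplicated or erased. The length of the generated word is distributed as in the stochastic CFG obtained by erasing the variables and reading each right-hand side as a string. Over one letter, equivalence of such grammars is decidable by the results on CFGs cited in Section 1.

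## 6. Conclusions

Expansiveness makes every step of the inside-outside algorithm computable, and it ensures that words up to some finite length determine the distribution of a given grammar. We have shown that this length has no computable bound, that identifiability is undecidable with five rules, and that equivalence is undecidable at arity three. One terminal symbol and tail recursion suffice, so the same limits apply to any higher-order extension that includes these grammars.

The lower bounds concern exact recovery of rules, languages and distributions. The distributions that are hard to distinguish are extremely close, so our results do not rule out approximate density estimation or good compression. We have not settled equivalence at arities one and two, or identifiability at a fixed arity with arbitrarily many rules. Arity one is of particular interest, as it is the setting of the experiments of Kambe et al. (2021).
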